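# Convergence of the minimal and the orthogonal residual methods for prescribed eigenvalues and singular values

Claude

*Autonomous unpublished manuscript*

We study the largest residual that the minimal residual method (GMRES) can leave after $k$ steps on a complex $n\times n$ matrix with prescribed eigenvalues and prescribed singular values. We prove that this worst case is monotone under log-majorization of the singular values, and we bound it by a formula which involves only the two lists. When Weyl's inequalities hold with a relative margin $\delta$, the bound is attained up to a factor polynomial in $n$, $1/\delta$ and the logarithm of the condition number. For arbitrary admissible lists the same holds after a relative change of order $\delta$ in the two extreme singular values. For families of matrices with unbounded orders, bounded condition numbers, prescribed singular values and eigenvalues in a sector $|\arg z|\leqslant\varphi$, we find the worst-case asymptotic convergence factor exactly. It equals $\sin\frac12\min(\pi,\varphi+\Theta)$, where $\Theta$ is an explicit function of the singular values.

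**Keywords:** GMRES, nonnormal matrices, Ritz singular values, Weyl's inequalities

**AMS subject classification:** 65F10, 15A18, 31A15

## 1. Introduction

This paper asks what the eigenvalues and the singular values of a matrix, taken together, imply for the convergence of the minimal residual (MR) and the orthogonal residual (OR) methods. The usual implementations of these methods are GMRES [25] and the full orthogonalization method [24].

Sadok [26] expressed the convergence of both methods through the singular values of the Arnoldi matrices, the Ritz singular values. He pointed out that the smallest of them need not stay away from zero, even for a perfectly conditioned matrix, and he gave two classes of matrices for which it can be controlled.

Neither the eigenvalues nor the singular values suffice alone. Every nonincreasing MR curve occurs with any nonzero eigenvalues [1,13], with a unitary matrix [14], and with any singular values [8]. The standard bounds therefore use eigenvectors, the field of values or pseudospectra [9], or the singular values of $A-I$ [20]. For Hermitian matrices, the effect of the whole spectrum is described by potential theory [2]. The role of an angular gap in the spectrum is studied in [3].

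The closest approach to ours is that of Hyvönen and Nevanlinna [18,21], who estimate Krylov residuals from the growth of the resolvent as a meromorphic function. Our first inequality (theorem 1) is in their spirit. Its converse, with both lists prescribed, appears to be new.

Section 2 fixes the definitions and attaches a rational function to each residual. Section 3 shows that the size of this function on circles is governed, in both directions, by the defect in Weyl's inequalities. It also strengthens Horn's theorem on prescribed eigenvalues and singular values. Section 4 derives a residual bound for every nonsingular matrix and proves that it is optimal up to polynomial factors, in the two senses stated in the abstract. The last section treats well-conditioned families with eigenvalues in a sector. There we obtain an exact rate, and a necessary and sufficient condition for convergence independent of the dimension.

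We assume exact arithmetic. The upper bounds apply to real and complex matrices. The matrices proving the lower bounds are complex and may depend on the step $k$.

Norms are Euclidean, $\wedge^jA$ is the $j$th compound of $A$, and $\sigma(A)$ is the nonincreasing list of singular values. Thus $\|\wedge^jA\|=\sigma_1(A)\cdots\sigma_j(A)$. Area measure is written $d^2z$. Standard facts on subharmonic functions are taken from [15,23].

## 2. Definitions and preliminaries

Let $A\in\mathbb C^{n\times n}$ be nonsingular, and let $r_0\ne0$ be the initial residual. The $k$th residual of either method has the form $p(A)r_0$, with $\deg p\leqslant k$ and $p(0)=1$. The residual $r_k^{\rm MR}$ is orthogonal to $Ar_0,\dots,A^kr_0$, and $r_k^{\rm OR}$ is orthogonal to $r_0,\dots,A^{k-1}r_0$. We put
$$\rho_k(A,r_0)=\|r_k^{\rm MR}\|/\|r_0\|.$$

Let $\alpha_j$ be the smallest singular value of the $j\times j$ Arnoldi matrix. Up to termination, the results of [26, sections 3 and 4] give numbers $c_j\in[0,1]$ such that
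$$\rho_k^2=\prod_{j=1}^k(1-c_j^2),\qquad \|r_j^{\rm OR}\|=\frac{\|r_j^{\rm MR}\|}{c_j},\qquad \frac{\alpha_j}{\sigma_1(A)}\leqslant c_j\leqslant\frac{\alpha_j}{\sigma_n(A)}. \tag{2.1}$$
An OR residual which does not exist is given infinite norm. As observed in [4], the first two relations imply
$$\|r_k^{\rm MR}\|\leqslant\min_{j\leqslant k}\|r_j^{\rm OR}\|\leqslant\sqrt{k+1}\,\|r_k^{\rm MR}\|. \tag{2.2}$$
It is therefore enough to study the MR method.

For nonincreasing positive lists of length $n$, the log-majorization $\tau\prec\sigma$ means that $\tau_1\cdots\tau_j\leqslant\sigma_1\cdots\sigma_j$ for all $j$, with equality for $j=n$. We order eigenvalues by nonincreasing modulus. By the theorems of Weyl [27] and Horn [17], a matrix with eigenvalues $\lambda$ and singular values $\sigma$ exists if and only if $|\lambda|\prec\sigma$. We call such a pair admissible, and define
$$W_k(\lambda,\sigma)=\sup\{\rho_k(A,r_0):\ A\text{ has eigenvalues }\lambda,\ \sigma(A)=\sigma,\ r_0\neq0\}.$$

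For real $x$, let
$$S_\sigma(x)=\sum_{i=1}^n\max(x,\log\sigma_i)=\max_{0\leqslant j\leqslant n}\{(n-j)x+\log(\sigma_1\cdots\sigma_j)\}. \tag{2.3}$$
The *Weyl defect* of an admissible pair, or of a matrix with these data, is
$$D(x)=S_\sigma(x)-S_{|\lambda|}(x).$$
It is nonnegative and vanishes outside $[\log\sigma_n,\log\sigma_1]$. It vanishes identically exactly for normal matrices.

With a triple $(A,u,v)$, where $u,v\in\mathbb C^n$, we associate the *transfer function*
$$F(z)=v^*(I-zA^{-1})^{-1}u=\frac{q(z)}{\chi(z)},\qquad \chi(z)=\prod_{i=1}^n\Bigl(1-\frac z{\lambda_i}\Bigr),\quad \deg q\leqslant n-1.$$
Its size is measured by the proximity function
$$m(x,F)=\frac1{2\pi}\int_0^{2\pi}\log^+|F(e^{x+i\theta})|\,d\theta.$$

**Lemma 1.**

1. If $u,v\neq0$ and $\deg q\leqslant n-k-1$, then $\rho_k(A,u)\geqslant|F(0)|/(\|u\|\|v\|)$.
2. If $r_k^{\rm MR}\ne0$, $u=r_0/\|r_0\|$ and $v=r_k^{\rm MR}/\|r_k^{\rm MR}\|$, then $\deg q\leqslant n-k-1$ and $F(0)=\rho_k(A,r_0)$.

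*Proof.* Near infinity $F(z)=-\sum_{j\geqslant1}z^{-j}v^*A^ju$. The degree condition thus says that $v^*A^ju=0$ for $1\leqslant j\leqslant k$. In that case $v^*p(A)u=F(0)$ for every residual polynomial $p$, and both statements follow. □

## 3. Basic theory

### 3.1. The size of the transfer function

For $\omega\in\mathbb C$ put $A_\omega=A(I+\omega uv^*)$, and let $\zeta(\omega)$ be its list of eigenvalues. Then
$$\det(A_\omega-zI)=\det(A-zI)\,(1+\omega F(z)). \tag{3.1}$$
We average the logarithm of the modulus over $|z|=e^x$ and $|\omega|=t$. Jensen's formula gives
$$\frac1{2\pi}\int_0^{2\pi}S_{|\zeta(te^{i\theta})|}(x)\,d\theta=S_{|\lambda|}(x)+m(x,tF). \tag{3.2}$$

**Theorem 1.** If $\|u\|=\|v\|=1$, then for all real $x$ and all $t>0$,
$$m(x,tF)\leqslant D(x)+\log(1+t).$$

*Proof.* Let $|\omega|=t$. The matrix $I+\omega uv^*$ has norm at most $1+t$. It is the identity on a hyperplane, so its other singular values are at most $1$. Hence
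$$|\zeta_1(\omega)\cdots\zeta_j(\omega)|\leqslant\|\wedge^jA_\omega\|\leqslant(1+t)\,\sigma_1\cdots\sigma_j.$$
The result follows from (2.3) and (3.2). □

### 3.2. Construction of a matrix from its transfer function

We now prove a converse. The idea is to choose an inner product in which $A_\omega$ is normal, for each $\omega$ on a circle, and to interpolate these inner products to the centre as in [6].

We use the following factorization theorem [10]. A smooth positive definite matrix function on a circle can be written as $Z^*Z$, where $Z$ and $Z^{-1}$ are holomorphic in the disc and continuous on its closure.

**Theorem 2.** Let $\lambda_1,\dots,\lambda_n$ be nonzero, and let $F=q/\chi$ with $\deg q\leqslant n-1$. There is a triple $(A,u,v)$ with transfer function $F$, such that $A$ has eigenvalues $\lambda$ and
$$S_{\sigma(A)}(x)-S_{|\lambda|}(x)\leqslant m(x,F)\quad\text{for all }x,\qquad \|u\|\|v\|\leqslant4n\max(1,|F(0)|).$$

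*Proof.* We may assume that $q\neq0$ and that $q$ and $\chi$ are coprime. Indeed, $m(x,F)$ is continuous in $q$, and the stated inequalities bound the triple once we normalize $\|u\|=\|v\|$. The general case then follows by taking a convergent subsequence.

Take a matrix $A_0$ with eigenvalues $\lambda$ and a cyclic vector $u_0$. The map from $v_0$ to the numerator of the transfer function is conjugate linear and injective, hence onto. Choose $v_0$ so that this numerator is $q$, and put $A_\omega=A_0(I+\omega u_0v_0^*)$.

By (3.1), the eigenvalues of $A_\omega$ are the zeros of $\chi+\omega q$. Outside a finite set of $\omega$ they are simple, nonzero and locally holomorphic. Their derivatives do not vanish, because $q$ and $\chi$ are coprime.

We first choose the circle. The function $G_j(\omega)=\log|\zeta_1(\omega)\cdots\zeta_j(\omega)|$ is the logarithm of the spectral radius of $\wedge^jA_\omega$, and so it is subharmonic [23, section 6.4]. The perturbation has rank one, so $\wedge^jA_\omega$ is affine in $\omega$ and $G_j\leqslant\log^+|\omega|+O(1)$. By the Hadamard representation [15, chapter 4], $G_j$ is a logarithmic potential of a measure $\mu_j$ of mass at most $1$, up to normalization. Consequently
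$$\int_{|\omega|<1}|\nabla G_j|\,d^2\omega\leqslant\int\!\!\int_{|\omega|<1}\frac{d^2\omega}{|\omega-\xi|}\,d\mu_j(\xi)\leqslant2\pi.$$
With $G_0=0$ we have $\log|\zeta_j|=G_j-G_{j-1}$. Near almost every point, the ordering of the holomorphic branches by modulus is constant. It follows that
$$\int_{|\omega|<1}\sum_j|\zeta_j'/\zeta_j|\,d^2\omega\leqslant2\pi(2n-1).$$
Hence there is a circle $|\omega|=t<1$, containing no exceptional point, on which the mean of $\sum_j|\zeta_j'/\zeta_j|$ is at most $4n$.

On this circle let $\Pi_j$ be the spectral projectors of $A_\omega$, and put $w_j=v_0^*\Pi_ju_0$. We have $\zeta_j'=v_0^*\Pi_jA_0u_0$ and $A_\omega u_0=(1+\omega F(0))A_0u_0$. Therefore
$$w_j=(1+\omega F(0))\,\zeta_j'/\zeta_j\neq0. \tag{3.3}$$
Let $Y$ have the columns $|w_j|^{-1/2}\Pi_ju_0$. Then $Y^{-1}A_\omega Y$ is diagonal, and
$$\|Y^{-1}u_0\|^2=\|v_0^*Y\|^2=\sum_j|w_j|.$$

The matrix $(YY^*)^{-1}$ does not depend on the numbering of the eigenvalues, and it is smooth on the circle. We factor it as $Z^*Z$, so that $ZY$ is unitary there, and define
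$$A=Z(0)A_0Z(0)^{-1},\qquad u=Z(0)u_0,\qquad v^*=v_0^*Z(0)^{-1}.$$
This triple has the required eigenvalues and transfer function.

By (2.3), the function $\omega\mapsto S_{\sigma(ZA_\omega Z^{-1})}(x)$ is subharmonic in the disc. On the circle the matrix $ZA_\omega Z^{-1}$ is normal. The submean inequality and (3.2) give
$$S_{\sigma(A)}(x)\leqslant S_{|\lambda|}(x)+m(x,tF)\leqslant S_{|\lambda|}(x)+m(x,F).$$
Likewise $\log\|Zu_0\|+\log\|v_0^*Z^{-1}\|$ is subharmonic, with boundary values $\log\sum_j|w_j|$. From (3.3) and the concavity of the logarithm we get
$$\log(\|u\|\|v\|)\leqslant\log^+|tF(0)|+\log4n.\qquad\square$$

### 3.3. Prescribing the singular values

Theorem 2 gives only inequalities for the singular values. The next theorem turns them into equalities with no loss.

We use a consequence of the three lines theorem. For Hermitian $X$, the functions
$$s\mapsto\log\|\wedge^j(e^{sX}Ae^{-sX})\|\quad\text{and}\quad s\mapsto\log\|e^{sX}u\| \tag{3.4}$$
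are convex on $\mathbb R$.

**Theorem 3.** Let $(A,u,v)$ be a triple with $\sigma(A)\prec\sigma$. There is a triple $(A',u',v')$ with the same eigenvalues and the same transfer function, such that
$$\sigma(A')=\sigma,\qquad\|u'\|\leqslant\|u\|,\qquad\|v'\|\leqslant\|v\|.$$

*Proof.* By compactness, the conclusion is preserved under limits of the data. We multiply $\sigma_i$ by $e^{\eta(n+1-2i)}$, with small $\eta>0$, and then perturb the triple while keeping $|\det A|$ fixed. Thus we may assume that:

- $\sigma$ is strictly decreasing;
- $\|\wedge^jA\|<\sigma_1\cdots\sigma_j$ for $1\leqslant j<n$;
- $u$ is cyclic for $A$, and $v$ is cyclic for $A^*$.

By scaling and one more limit, it suffices to assume $\|u\|,\|v\|<1$ and to obtain $\|u'\|,\|v'\|\leqslant1$.

Consider the invertible matrices $Z$ such that
$$\|Zu\|\leqslant1,\qquad\|v^*Z^{-1}\|\leqslant1,\qquad\|\wedge^j(ZAZ^{-1})\|\leqslant\sigma_1\cdots\sigma_j\quad(1\leqslant j<n). \tag{3.5}$$
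They satisfy $\|ZA^iu\|\leqslant\sigma_1^i$ and $\|v^*A^iZ^{-1}\|\leqslant\sigma_1^i$. By cyclicity, both $Z$ and $Z^{-1}$ are bounded, so the set is compact. Choose $Z$ in it with $|\det Z|$ maximal, and put $A'=ZAZ^{-1}$, $u'=Zu$ and $v'^*=v^*Z^{-1}$. We shall show that every constraint on a compound matrix is active.

Replace $Z$ by $e^XZ$ with $X$ Hermitian, and take logarithms in (3.5). Then $X=0$ maximizes $\operatorname{trace}X$ under these constraints. Write $\tau=\sigma(A')$. If the $j$th compound constraint is active, then
$$\tau_j\geqslant\sigma_j>\sigma_{j+1}\geqslant\tau_{j+1}.$$
This constraint is therefore smooth near $X=0$. Its gradient is $L_j-R_j$, where $L_j$ and $R_j$ are the orthogonal projectors onto the first $j$ left and right singular vectors of $A'$. The two vector constraints, when active, have the gradients $u'u'^*$ and $-v'v'^*$.

Write $Z^{-1}=Ue^{X_0}$ with $U$ unitary and $X_0$ Hermitian. All constraints are strict at $X_0$. By the convexity of (3.4), each active constraint has a negative derivative in the direction $X_0$. Hence the Karush–Kuhn–Tucker conditions hold:
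$$\sum_{j=1}^{n-1}\mu_jL_j+a\,u'u'^*=I+\sum_{j=1}^{n-1}\mu_jR_j+b\,v'v'^*. \tag{3.6}$$
Here $a,b,\mu_j\geqslant0$, and $\mu_j=0$ if the $j$th constraint is not active.

The two sums in (3.6) have the same ordered eigenvalues $d_i=\sum_{j\geqslant i}\mu_j$, $1\leqslant i\leqslant n$. By interlacing, the $(j+1)$st largest eigenvalue of the left side is at most $d_j$. That of the right side is at least $1+d_{j+1}$. Thus $\mu_j=d_j-d_{j+1}\geqslant1$ for every $j<n$. All compound constraints are active, and so $\tau=\sigma$. □

Horn's theorem is the case where $A$ is diagonal and $u=v=0$. Combining theorem 3 with both parts of lemma 1, we obtain the following exact comparison.

**Corollary 1.** If $A$ has eigenvalues $\lambda$ and $\sigma(A)\prec\sigma$, then $\rho_k(A,r_0)\leqslant W_k(\lambda,\sigma)$. In particular,
$$|\lambda|\prec\tau\prec\sigma\quad\Longrightarrow\quad W_k(\lambda,\tau)\leqslant W_k(\lambda,\sigma).$$

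## 4. The worst-case convergence of the two methods

A *test density* is a continuous function $\psi(x,\theta)\geqslant0$ with compact support in $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, such that $d\psi=\psi\,dx\,d\theta/2\pi$ is a probability measure. We regard this measure as living on the points $z=e^{x+i\theta}$, and put
$$h_\psi(\zeta)=\int\log|1-z/\zeta|\,d\psi(z),\qquad\psi^*(x)=\max_\theta\psi(x,\theta).$$
The function $h_\psi$ is continuous on the Riemann sphere except at $0$, it vanishes at infinity, and $h_\psi(\zeta)-\log^+(1/|\zeta|)$ is bounded. Let
$$\gamma_\psi=-\min h_\psi\geqslant0,\qquad g_\psi=h_\psi+\gamma_\psi\geqslant0.$$
For $0<\varepsilon\leqslant1$ we define
$$B_k(\lambda,\sigma,\varepsilon)=\frac1\varepsilon\,\inf_\psi\,\exp\Bigl\{-(k+1)\gamma_\psi+\sum_{i=1}^ng_\psi(\lambda_i)+\int(D(x)+\varepsilon)\,\psi^*(x)\,dx\Bigr\}. \tag{4.1}$$

**Theorem 4.** Let $(\lambda,\sigma)$ be admissible, $1\leqslant k<n$, $\kappa=\sigma_1/\sigma_n$ and $0<\varepsilon\leqslant1$. The following hold with an absolute constant $C$.

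1. $W_k(\lambda,\sigma)\leqslant B_k(\lambda,\sigma,\varepsilon)$.

2. With $\sigma^\varepsilon=(e^{2\varepsilon}\sigma_1,\sigma_2,\dots,\sigma_{n-1},e^{-2\varepsilon}\sigma_n)$,
$$B_k(\lambda,\sigma,\varepsilon)\leqslant C\,\varepsilon^{-2}n^{3/2}(1+\log\kappa)^{1/2}\,W_k(\lambda,\sigma^\varepsilon).$$

3. Suppose that $|\lambda_1\cdots\lambda_j|\leqslant e^{-\delta}\sigma_1\cdots\sigma_j$ for $1\leqslant j<n$, where $0<\delta\leqslant1$. Put $L=\log(4n^2\kappa/\delta)$ and take $\varepsilon=\delta/(4nL)$. Then
$$W_k(\lambda,\sigma)\leqslant B_k(\lambda,\sigma,\varepsilon)\leqslant C\,\delta^{-2}n^{7/2}L^{5/2}\,W_k(\lambda,\sigma).$$

The proof needs a known form of the Ohsawa–Takegoshi theorem. We recall how it is obtained.

**Lemma 2.** Let $V$ be subharmonic on $\mathbb C$, with $V(0)$ finite and $V(z)\leqslant N\log^+|z|+O(1)$ for an integer $N\geqslant0$. For $0<a\leqslant1$ there is a polynomial $q$ of degree at most $N$ such that $q(0)=e^{V(0)}$ and
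$$\int|q|^2e^{-2V}(1+|z|^2)^{-1-a}\,d^2z\leqslant C/a,$$
where $C$ is absolute.

*Proof.* By [22] there is a holomorphic function $f$ on the unit disc with $f(0)=e^{V(0)}$ and $\int_{|z|<1}|f|^2e^{-2V}d^2z\leqslant C$. Let $\xi$ be a fixed smooth cutoff, supported in the disc and equal to $1$ for $|z|\leqslant1/2$. Hörmander's theorem [16, theorem 4.2.6], with the subharmonic weight $\Phi=2V+2\log|z|$, gives a solution of $\bar\partial y=f\bar\partial\xi$ such that
$$a\int|y|^2e^{-\Phi}(1+|z|^2)^{-a}d^2z\leqslant\int|f\bar\partial\xi|^2e^{-\Phi}(1+|z|^2)^{2-a}d^2z\leqslant C'.$$
The function $y$ is holomorphic near $0$, and the weight forces $y(0)=0$. Thus $q=\xi f-y$ is entire and has the required value and integral bound. The growth of $V$ makes $q$ a polynomial of degree less than $N+a$. □

*Proof of theorem 4.* Put $N=n-k-1$.

**1.** We may assume $\rho_k>0$. Take $F$ as in lemma 1, part 2. Its numerator has at most $N$ zeros $\zeta_l$, none at the origin. Hence
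$$\int\log|\varepsilon F|\,d\psi=\log(\varepsilon\rho_k)+\sum_lh_\psi(\zeta_l)-\sum_ih_\psi(\lambda_i)\geqslant\log(\varepsilon\rho_k)+(k+1)\gamma_\psi-\sum_ig_\psi(\lambda_i).$$
The left side is at most $\int m(x,\varepsilon F)\psi^*(x)\,dx$, and $m(x,\varepsilon F)\leqslant D(x)+\varepsilon$ by theorem 1.

**2.** We may assume $B_k>0$ and, by scaling, $\sigma_n=1$. We first construct a subharmonic substitute for $\log|q|$.

Consider the probability measures $\nu$ on the sphere for which $\int\log^+(1/|\zeta|)\,d\nu<\infty$, and put
$$V_\nu(z)=\log(\varepsilon B_k)+N\int\log|1-z/\zeta|\,d\nu(\zeta).$$
Each $V_\nu$ satisfies the hypotheses of lemma 2. Define
$$\begin{aligned}
\mathcal L(\nu,\psi)&=\int(V_\nu-\log|\chi|)\,d\psi-\int(D+\varepsilon)\psi^*dx\\
&=\log(\varepsilon B_k)+N\int h_\psi\,d\nu-\sum_ih_\psi(\lambda_i)-\int(D+\varepsilon)\psi^*dx.
\end{aligned}$$
This function is affine in $\nu$ and concave in $\psi$. Taking for $\nu$ the point mass at a minimum of $h_\psi$, we see from (4.1) that $\min_\nu\mathcal L(\nu,\psi)\leqslant0$ for every $\psi$.

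A single $\nu$ satisfies $\mathcal L(\nu,\psi)\leqslant0$ for all $\psi$. This is immediate if $N=0$. If $N\geqslant1$, the sets $\{\nu:\mathcal L(\nu,\psi)\leqslant\eta\}$, $\eta>0$, are weak-* compact because $h_\psi$ is lower semicontinuous. Suppose that for some $\eta$ the sets belonging to $\psi_1,\dots,\psi_r$ had empty intersection. Separation of convex sets in $\mathbb R^r$ would give a convex combination $\psi$ of the $\psi_i$ with $\mathcal L(\nu,\psi)\geqslant\eta$ for all $\nu$, which is impossible. So all these sets have a common point $\nu$.

Write $V=V_\nu$. We use densities proportional to $\xi_1(x)\xi_2(x,\theta)$, where $\xi_1\geqslant0$ is arbitrary and $0\leqslant\xi_2\leqslant1$ approximates the indicator of $\{V>\log|\chi|\}$. This gives
$$\frac1{2\pi}\int_0^{2\pi}(V-\log|\chi|)^+(e^{x+i\theta})\,d\theta\leqslant D(x)+\varepsilon\quad\text{for almost every }x. \tag{4.2}$$

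Next we apply lemma 2 with $a=1/(1+\log\kappa)$. We get a polynomial $q$ of degree at most $N$ with $q(0)=\varepsilon B_k$. Let $Q(x)$ be the mean of $|q|^2e^{-2V}$ on $|z|=e^x$. On $0\leqslant x\leqslant1+\log\kappa$, the weight $e^{2x}(1+e^{2x})^{-1-a}$ is bounded below by a positive absolute constant. Hence
$$\int_0^{1+\log\kappa}Q(x)\,dx\leqslant C_1(1+\log\kappa).$$
Put
$$s=\frac{\varepsilon}{2\sqrt{C_1n(1+\log\kappa)}},\qquad F=\frac{sq}\chi,\qquad T(x)=S_{|\lambda|}(x)+m(x,F).$$
From (4.2) and $\log^+t\leqslant t^2$ we obtain $T\leqslant S_\sigma+\varepsilon+s^2Q$ almost everywhere.

Up to a constant, $T$ is the circular mean of the subharmonic function $\log\max(|\chi|,s|q|)$. So $T$ is convex, with slopes in $[0,n]$. For $0\leqslant x\leqslant\log\kappa$, we average over $[x,x+\eta]$ with $\eta=\varepsilon/(2n)$ and find
$$T(x)\leqslant S_\sigma(x)+n\eta+\varepsilon+\frac{s^2C_1(1+\log\kappa)}{\eta}=S_\sigma(x)+2\varepsilon.$$
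The slope of $S_\sigma$ is $0$ for $x<0$ and $n$ for $x>\log\kappa$, so this inequality holds for all $x$. Letting $x\to-\infty$ gives $|F(0)|\leqslant e^{2\varepsilon}$.

Theorem 2 now provides a triple with $S_{\sigma(A)}\leqslant S_\sigma+2\varepsilon$ and $\|u\|\|v\|\leqslant4e^2n$. Taking $x=\log\sigma_j$ in (2.3), we get $\|\wedge^jA\|\leqslant e^{2\varepsilon}\sigma_1\cdots\sigma_j$. Since $|\det A|=\sigma_1\cdots\sigma_n$, this means $\sigma(A)\prec\sigma^\varepsilon$. By lemma 1 and corollary 1,
$$W_k(\lambda,\sigma^\varepsilon)\geqslant\frac{s\,\varepsilon B_k}{4e^2n},$$
which proves part 2.

**3.** By part 2, it is enough to show that $W_k(\lambda,\sigma^\varepsilon)\leqslant e\,W_k(\lambda,\sigma)$. Let $A$ have the data $(\lambda,\sigma^\varepsilon)$. We may take $A$ upper triangular. Let $A^{(s)}$ be the diagonally similar matrix with entries $a_{il}e^{-sL(l-i)}$.

We have $A^{(1)}=\operatorname{diag}(A)(I+E)$, where the entries of $E$ have modulus at most $2\kappa e^{-L}$. Thus $\|E\|\leqslant\delta/(2n)$, and for $1\leqslant j<n$,
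$$\|\wedge^jA^{(1)}\|\leqslant e^{-\delta/2}\sigma_1\cdots\sigma_j,\qquad\|\wedge^jA^{(0)}\|=e^{2\varepsilon}\sigma_1\cdots\sigma_j.$$
By the convexity of (3.4), $\sigma(A^{(s)})\prec\sigma$ for $s=1/(nL)$. The corresponding similarity has condition number at most $e$, so it changes relative residuals by at most this factor. Corollary 1 completes the proof. □

**Remarks.**

1. The three terms in (4.1) have a simple meaning. Suppose that $d\psi$ is formally replaced by the harmonic measure, seen from the origin, of a region containing the spectrum. Then $e^{-\gamma_\psi}$ is the usual convergence factor of the region, and $g_\psi$ is a Green function vanishing on it. The second term is the price of eigenvalues left outside the region. The third term takes the place of the condition number of the eigenvectors, and it is finite for defective matrices too.
2. Under the hypothesis of part 3, no residual bound depending only on $\lambda$, $\sigma$ and $k$ can improve on (4.1) by more than the stated factor.
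3. By (2.2), theorem 4 also describes the best of the first $k$ OR residuals, up to a further factor $\sqrt{k+1}$.

## 5. Eigenvalues in a sector

For discretized problems one wants convergence at a rate independent of the order. Factors polynomial in $n$ cannot decide this question, and we now give an exact answer for spectra in a sector.

Let $\mathcal F$ be a family of lists of singular values, of unbounded lengths, with $\sigma_1/\sigma_n\leqslant\kappa_0$ throughout. Let $0\leqslant\varphi\leqslant\pi$. We denote by $\mathcal A$ the class of all complex matrices with $\sigma(A)\in\mathcal F$ whose eigenvalues satisfy $|\arg\lambda_i|\leqslant\varphi$, and put
$$M_k=\sup\{\rho_k(A,r_0):A\in\mathcal A,\ r_0\ne0\}.$$
For a list of length $n$, let $\ell_j=\log(\sigma_j/\sigma_{n+1-j})$ if $j\leqslant n/2$, and $\ell_j=0$ otherwise. This sequence is nonincreasing. Define
$$\Theta_J(\sigma)=\frac1\pi\sum_{j\geqslant J}\frac{\ell_j}j,\qquad\Theta=\lim_{J\to\infty}\ \sup_{\sigma\in\mathcal F}\Theta_J(\sigma)\in[0,\infty].$$

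**Theorem 5.** Under these assumptions, put $\beta=\min(\pi,\varphi+\Theta)$. Then

1. $M_k\geqslant\sin^k(\beta/2)$ for every $k\geqslant1$.
2. $\displaystyle\lim_{k\to\infty}M_k^{1/k}=\sin(\beta/2)$.

Thus the worst-case rate is that of unitary matrices whose sector has been widened by the angle $\Theta$ on each side.

We shall use the arc $\Gamma=\{e^{i\theta}:|\theta|\leqslant\beta\}$. Its capacity is $\sin(\beta/2)$ [23]. Since $\Gamma$ lies on the unit circle, its Green function with pole at infinity has the value $-\log\sin(\beta/2)$ at the origin.

The lower bound rests on the classical extremal examples for triangular truncation [11,19], in the following form.

**Lemma 3.** Let $1\geqslant\eta\geqslant a_1\geqslant\dots\geqslant a_{2p}\geqslant0$, let $\bar a$ be the mean of the $a_j$, and let $\theta$ be real with
$$|\theta|\leqslant\eta+\frac1\pi\sum_{j=1}^p\frac{a_j-a_{2p+1-j}}j.$$
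There are a matrix $B$ of order $2p$ and a unit vector $y$ such that all eigenvalues of $B$ equal $e^{\bar a}$, $\sigma(B)\prec(e^{a_j})$, and $\|By-e^{i\theta}y\|\leqslant4\eta$.

*Proof.* By complex conjugation we may assume $\theta\leqslant0$. Put $t_j=(2j-1)\pi/(2p)$. The Hermitian matrix with entries
$$H_{lm}=\frac1{2p}\sum_{j=1}^{2p}a_je^{it_j(l-m)}$$
has eigenvalues $a_j$ and constant diagonal $\bar a$. Define the Hermitian matrix $G$ by $iG_{lm}=\operatorname{sgn}(m-l)H_{lm}$. Then $X=H+iG$ is upper triangular with diagonal $\bar a$. We take $B=e^X$. The singular values of a matrix exponential are log-majorized by the exponentials of the eigenvalues of the Hermitian part [5], so $\sigma(B)\prec(e^{a_j})$.

Let $y_0$ be the unit vector with equal positive entries. We have $\sum_{d=1}^{2p-1}(2p-d)\sin(dt_j)=p\cot(t_j/2)$, and $\cot t\geqslant1/t-1$ on $(0,\pi/2]$. Hence
$$-y_0^*Gy_0=\frac1{2p}\sum_{j=1}^p(a_j-a_{2p+1-j})\cot\frac{t_j}2\geqslant|\theta|-\frac{3\eta}2.$$
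So $G$ has an eigenvalue not exceeding $\theta+3\eta/2$.

The nilpotent matrix $X-\bar aI$ is within $\eta$ of the normal matrix $iG$. Consider the closed discs of radius $\eta$ centred at the eigenvalues of $iG$. By the Bauer–Fike theorem and continuity of eigenvalues, every component of their union contains an eigenvalue of $X-\bar aI$. The union is therefore connected and contains $0$.

It follows that $G$ has an eigenvalue within $2\eta$ of $\theta$. Let $y$ be a corresponding unit eigenvector. The result follows from $\|e^X-e^{iG}\|\leqslant e^\eta-1\leqslant2\eta$. □

*Proof of theorem 5.* **1.** We may assume $\beta>0$. By the Bernstein–Walsh inequality, or the maximum principle if $\beta=\pi$, every residual polynomial of degree at most $k$ has maximum modulus at least $\sin^k(\beta/2)$ on $\Gamma$. For a normal matrix, the worst-case residual equals the min-max value on the spectrum [12]. Hence, given $0<\rho<\sin^k(\beta/2)$, there are $z_1,\dots,z_d\in\Gamma$ and a unit vector $b$ with
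$$\rho_k(\operatorname{diag}(z_1,\dots,z_d),b)>\rho. \tag{5.1}$$
We shall imitate this system within the class.

Let $\eta>0$ be small. We claim that there are an integer $J\geqslant d$ and a list $\tau$ of length $N\geqslant2(J+d)$, log-majorized by a sublist of some $\sigma\in\mathcal F$, such that
$$\ell_J(\tau)\leqslant\eta,\qquad\Theta_{J+d}(\tau)\geqslant\beta-\varphi-\eta. \tag{5.2}$$
If $\sup_{\mathcal F}\ell_J\to0$, we take $J$ large and choose $\tau\in\mathcal F$ by the definition of $\Theta$. When $\Theta=0$, any sufficiently long list will do.

Otherwise, for small $\eta$ and every $p$, some $\sigma\in\mathcal F$ has $\ell_p\geqslant\eta$. Its $p$ largest and $p$ smallest entries log-majorize a list $\tau$ consisting of two values in the ratio $e^\eta$, each repeated $p$ times. This list satisfies (5.2) with $J=d$ when $p$ is large. The claim is proved.

After scaling, we may assume $0\leqslant\log\tau_j\leqslant\eta$ for $J\leqslant j\leqslant N+1-J$. For $s=1,\dots,d$, let $\tau^{(s)}$ consist of the entries with indices
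$$j_i=J+s+d(i-1)\leqslant N/2,\qquad i\geqslant1,$$
together with those with indices $N+1-j_i$. These sublists are nonempty and disjoint. Since $j_i\geqslant di$, we have
$$\frac{\ell_{j_i}(\tau)}{i}\geqslant\sum_{j_i\leqslant j<j_i+d}\frac{\ell_j(\tau)}{j},$$
and hence $\Theta_1(\tau^{(s)})\geqslant\beta-\varphi-\eta$.

Write $z_s=e^{i(\theta_s+\varphi_s)}$ with $|\theta_s|\leqslant\beta-\varphi$ and $|\varphi_s|\leqslant\varphi$. Apply lemma 3 to $\log\tau^{(s)}$ and $\theta_s$, obtaining $B_s$ and $y_s$. Put
$$A=e^{i\varphi_1}B_1\oplus\dots\oplus e^{i\varphi_d}B_d\oplus cI,\qquad r_0=(b_1y_1,\dots,b_dy_d,0),$$
where the last block, with $c>0$, gives $A$ the order and the absolute determinant prescribed by $\sigma$. The eigenvalues of $A$ lie in the sector, and $\sigma(A)\prec\sigma$. Corollary 1 gives $M_k\geqslant\rho_k(A,r_0)$.

As $\eta\to0$, the Gram matrix of $r_0,Ar_0,\dots,A^kr_0$ tends to that of the system (5.1), which is nonsingular. By the determinant formula for the residual [26, theorem 1], the residual norms converge too. Thus $M_k\geqslant\rho$, which proves part 1.

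**2.** By part 1, it remains to prove the upper bound when $\beta<\pi$. In this case $\Theta$ is finite. Since $\ell_j\log(j/J)\leqslant\pi\Theta_J(\sigma)$ for $j\geqslant J$, we have
$$\sup_{\mathcal F}\ell_j\to0\quad\text{as }j\to\infty. \tag{5.3}$$
Fix $0<\delta<1$ with $\beta+2\delta<\pi$. Constants below may depend on $\mathcal F$, $\varphi$ and $\delta$, but not on $A$, $r_0$ or $k$.

Let $A\in\mathcal A$ be scaled so that $\sigma_{\lceil n/2\rceil}=1$. Assume $\rho_k>0$, and take $F$ as in lemma 1, part 2. Put $a_i=\log\sigma_i$ and $a_i'=\log|\lambda_i|$. Then
$$0\leqslant D(x)=\sum_i(a_i-x)^+-\sum_i(a_i'-x)^+=\sum_i(x-a_i)^+-\sum_i(x-a_i')^+. \tag{5.4}$$
Let $I_j=[a_{n+1-j},a_j]$ for $j\leqslant n/2$, and $I_j=\{0\}$ otherwise. This interval contains $0$ and has length $\ell_j$. By (5.4) and theorem 1,
$$m(x,F)\leqslant j\log\kappa_0+\log2\qquad\text{for }x\notin I_j. \tag{5.5}$$

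We first bound $F$ outside the widened sector. The argument is a form of the proof of Levinson's log-log theorem [7], in which we keep track of the angle lost.

Let $t>0$, and let $K\geqslant2$ and $J$ be integers. For $s\geqslant1$ put
$$j_s=JK^s,\qquad w_s=\ell_{j_s}+2j_s^{-t},\qquad\Delta_s=\frac{w_s}\pi\log(6K^{1+t}).$$
Monotonicity of $\ell_j$ gives $\log K\sum_{s\geqslant1}\ell_{j_s}\leqslant\pi\Theta_J(\sigma)$. We choose $t$ small, then $K$ large, and then $J$ large, so that $J^{-t}<\delta$ and
$$\sum_{s\geqslant1}\Delta_s\leqslant\Theta+\delta\qquad\text{for all }\sigma\in\mathcal F.$$

The function $\log^+|F(e^{x+i\theta})|$ is subharmonic in the strip $\varphi<\theta<2\pi-\varphi$. For $\varphi+\delta\leqslant\theta\leqslant\pi$, let $U(\theta)$ be its supremum over all $x$ and all angles in $[\theta,2\pi-\theta]$. This is finite, since $F$ is rational and finite at $0$ and at infinity.

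Consider a point with angle in $[\varphi+\delta,2\pi-\varphi-\delta]$ and with $\operatorname{dist}(x,I_{j_s})\geqslant j_s^{-t}$. The submean inequality on a disc of radius $j_s^{-t}$, together with (5.5), gives
$$\log^+|F|\leqslant C_2\,j_s^{1+t}$$
at that point.

The remaining values of $x$ form an interval of length $w_s$. In a half-strip of width $w_s$, the harmonic measure of the end, at distance $\Delta$ from it, is at most $(4/\pi)e^{-\pi\Delta/w_s}$. Put $\theta_s=\varphi+\delta+\sum_{l\geqslant s}\Delta_l$. We apply the maximum principle in the rectangle formed by this interval and the angles $[\theta_{s+1},2\pi-\theta_{s+1}]$. Counting its two ends, we obtain
$$U(\theta_s)\leqslant C_2\,j_s^{1+t}+3e^{-\pi\Delta_s/w_s}\,U(\theta_{s+1})=C_2\,j_s^{1+t}+\frac{U(\theta_{s+1})}{2K^{1+t}}.$$
We iterate this inequality. Since $U(\theta_s)\leqslant U(\varphi+\delta)<\infty$, the remainder tends to zero, and
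$$U(\beta+2\delta)\leqslant U(\theta_1)\leqslant2C_2\,j_1^{1+t}. \tag{5.6}$$
This bound is uniform over the class.

Next we treat the points away from the unit circle. By (5.3) there is a fixed $j$ such that $I_j\subset[-\delta/4,\delta/4]$ throughout the class. From (5.4) at $x=\pm\delta/4$, the number of eigenvalues with $|a_i'|\geqslant\delta/2$ is at most a constant $d_0$. Let
$$f(z)=F(z)\prod_{|a_i'|\geqslant\delta/2}(1-z/\lambda_i).$$
The product is uniformly bounded for $|z|\leqslant e^\delta$, because $|\lambda_i|\geqslant1/\kappa_0$. For $k\geqslant d_0$, the function $f$ is holomorphic for $|z|\leqslant e^{-\delta/2}$ and for $|z|\geqslant e^{\delta/2}$, and it has a zero of order at least $k+1-d_0$ at infinity.

By (5.5), the two numbers $m(\pm\delta/2,f)$ are uniformly bounded. The Poisson inequality for $\log^+|f|$ then bounds $f$ uniformly for $|z|\leqslant e^{-\delta}$ and for $|z|\geqslant e^\delta$. Together with (5.6), this shows that $f$ is holomorphic and $|f|\leqslant C_3$ outside
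$$\Gamma_\delta=\{e^{x+i\theta}:|x|\leqslant\delta,\ |\theta|\leqslant\beta+2\delta\}.$$
Let $g_\delta$ be the Green function of the complement of $\Gamma_\delta$, with pole at infinity. The maximum principle gives
$$\rho_k(A,r_0)=|f(0)|\leqslant C_3\,e^{-(k+1-d_0)g_\delta(0)}.$$
Hence $\limsup M_k^{1/k}\leqslant e^{-g_\delta(0)}$. As $\delta\to0$, the sets $\Gamma_\delta$ decrease to $\Gamma$, and the right side tends to $\sin(\beta/2)$. □

For these classes we can now decide when the smallest Ritz singular value stays away from zero within a bounded number of steps. This is the property used in [26] to guarantee convergence of the restarted method.

**Corollary 2.** Under the assumptions of theorem 5, the following are equivalent.

1. $\varphi+\Theta<\pi$.
2. There are $k$ and $\rho<1$ such that each cycle of GMRES($k$) reduces the residual norm by at least the factor $\rho$, for every $A\in\mathcal A$ and every $r_0$.
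3. There are $k$ and $\eta>0$ such that, for every $A\in\mathcal A$ and every $r_0\ne0$, some step $j\leqslant k$ has $\alpha_j\geqslant\eta\|A\|$.

If these conditions fail, then $M_k=1$ for every $k$.

*Proof.* By theorem 5, condition 1 holds if and only if $M_k<1$ for some $k$, which is condition 2. The equivalence with condition 3 follows from (2.1), since $\alpha_j/\|A\|\leqslant c_j\leqslant\kappa_0\alpha_j/\|A\|$. □

**Example 1 (Almost perfectly conditioned matrices).** Consider all matrices of orders $n\geqslant2$ with positive eigenvalues and condition number at most $\exp(c/\log n)$, where $c>0$ is fixed. Here $\ell_j\leqslant c/\log n$, and equality for all $j\leqslant n/2$ is possible. Thus $\varphi=0$ and $\Theta=c/\pi$.

For $c<\pi^2$, the worst-case convergence factor is exactly $\sin(c/(2\pi))$. For $c\geqslant\pi^2$, no fixed number of steps guarantees a fixed reduction of the residual, although the eigenvalues are positive and the condition numbers tend to $1$.

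**Example 2 (Clustered singular values).** Let $\varepsilon_1\geqslant\varepsilon_2\geqslant\dots\geqslant0$. Consider all matrices with positive eigenvalues for which the $j$th largest of the numbers $|\log\sigma_i|$ is at most $\varepsilon_j$. Then $\ell_j\leqslant2\varepsilon_j$. On the other hand, the lists of even length with $\sigma_j=1/\sigma_{n+1-j}=e^{\varepsilon_{2j}}$ belong to the family, and they have $\ell_j=2\varepsilon_{2j}$. Hence $\Theta$ is either $0$ or $\infty$, and
$$\sum_j\frac{\varepsilon_j}j<\infty\ \Longrightarrow\ M_k^{1/k}\to0,\qquad\qquad\sum_j\frac{\varepsilon_j}j=\infty\ \Longrightarrow\ M_k=1\ \text{ for all }k.$$
Applied to these symmetric lists, the construction in the proof of theorem 5 gives matrices whose eigenvalues all equal $1$. So clustering of both the eigenvalues and the singular values at $1$ does not by itself imply convergence independent of the dimension. The exact condition is the one that defines the Matsaev ideal in the theory of Volterra operators [11].
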